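# Constant-step proximal gradient algorithm without reshuffling: lower bounds for every fixed permutation

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang et al. analyzed the proximal gradient algorithm with random reshuffling for $n$ convex $L$-smooth components and step sizes $\gamma=O(1/(Ln))$. Their proof also applies when the data are shuffled only once. With fresh permutations and zero regularizer, the step-size restriction is now known to be unnecessary. We show that exceeding it is costly when the permutation is reused. For every constant step $\gamma\le 1/L$, we prove a bound of the same type for the averaged iterate, multiplied by $1+\gamma^2L^2n^2$. We then construct problems, in dimension $O(n^2)$, on which every fixed permutation is slow. For zero regularizer and $T\ge\max\{\gamma Ln^2,1/(\gamma Ln)\}$ epochs, these problems match a refined upper bound up to absolute constants. In particular, suppose that the components share a minimizer at distance $D$ from the initial point and that $T\ge n^{5/4}$. Then the best worst-case rate over steps $\gamma\le 1/L$ is $\Theta(LD^2/(n^{1/4}T))$, whereas reshuffling attains $O(LD^2/(nT))$.

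**Keywords** proximal gradient, random reshuffling, shuffle-once, lower bound, semidefinite cone

## 1 Introduction

Many problems in signal processing and machine learning take the form

$$\min_{x\in\mathbb R^d}\Big\{F(x)\triangleq f(x)+\phi(x)\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where the $f_i$ are smooth and convex and $\phi$ is a convex regularizer. In compressed sensing, for example, $f_i$ is the misfit at sensor $i$. Shuffling algorithms pass through the components in the order given by a permutation. Random reshuffling (RR) draws a new permutation in every epoch, while shuffle-once (SO) draws one and keeps it.

Jiang, Fang, Zeng, Sun and Chen [1] studied the PG-RR algorithm, which applies one proximal operator after each pass. For $3\gamma^2L^2n^2\le1$, their Theorem 1 bounds the expected error of the averaged iterate by

$$\frac{D^2}{2\gamma nT}+\frac38\gamma^2Ln\sigma_*^2+L\gamma^2n^2\Big(G_f^2+\frac32G_\phi^2\Big).\tag{2}$$

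Here $D$ is the initial distance to a solution and $\sigma_*^2$ is the gradient variance there. The constants $G_f,G_\phi$ bound the gradients and subgradients, and the term containing them can be dropped when $\phi=0$.

Remark 1 of [1] prefers RR because a fixed permutation has to be chosen carefully, and the experiments there favor RR as well. However, the proof of (2) never uses independence between epochs. It holds equally for SO, as do the related analyses in [2–4]. This raises two questions. How far can (2) be improved without fresh permutations? Can a well-chosen fixed permutation replace them?

For RR with $\phi=0$, Liu [5] recently removed the factor $n$ from the step-size restriction. For $\gamma\le1/(6L)$, the average of all inner iterates has expected error at most

$$\frac{6D^2}{\gamma nT}+51\sigma_*^2\min\{\gamma,\gamma^2Ln\}.\tag{3}$$

This is never worse than the standard bound for stochastic gradient descent (SGD). Chen and Zhang [6] proved a last-iterate version up to logarithms. See [7] for a survey.

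Existing lower bounds do not determine the corresponding rate for SO. Safran and Shamir [8, 9] separate SO from RR on strongly convex quadratics, but their lower bounds for SO do not exceed the SGD rate. The slow examples in [10] use an adversarial order. The closest earlier construction is the permutation-invariant quadratic of Sun and Ye [11] and Lee and Wright [12], on which cyclic coordinate descent has a much worse linear convergence factor than its randomized versions. We borrow their use of symmetry, which makes all fixed orders equivalent. Our construction is not quadratic, and it matches an upper bound for the whole smooth convex class.

**Table 1** Guarantees for smooth convex components and $\phi=0$.

| Reference | Order | Step size | Best rate when $\sigma_*=0$ | Variance term at $\gamma=\frac1{6L}$ |
|---|---|---|---|---|
| [1, 2] | RR or SO | $O(\frac1{Ln})$ | $O(\frac{LD^2}T)$ | Not covered |
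| [5] | RR | $\le\frac1{6L}$ | $O(\frac{LD^2}{nT})$ | $O(\frac{\sigma_*^2}L)$ |
| This paper | SO or best fixed order | $\le\frac1L$ | $\Theta(\frac{LD^2}{n^{1/4}T})$ if $T\ge n^{5/4}$ | $\Theta(\frac{n^3\sigma_*^2}L)$ if $T\ge n^2$ |

Table 1 summarizes the comparison. Our contributions, all for constant steps $\gamma\le1/L$ and averaged iterates, are as follows.

(1) We extend the guarantee of [1] to all such steps, without independence between epochs or bounded gradients, at the cost of a factor $1+\gamma^2L^2n^2$. For $\phi=0$ we sharpen the distance term.

(2) For $\phi=0$ and $\gamma LnT\ge1$, we prove a lower bound that holds simultaneously for every fixed permutation. It matches the upper bound when $T\ge\gamma Ln^2$. Thus (3) is false for SO, and no choice of a fixed permutation repairs it.

(3) For $\phi=0$ and $T\ge n^{5/4}$, we determine the optimally tuned worst-case rate whenever it is below the trivial level $LD^2$. For smaller $T$ and $\sigma_*=0$, we prove that SO loses a factor of at least order $T^{3/5}$ against RR, without a matching upper bound.

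Section 2 states the algorithm and results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

**Notations and preliminaries.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $a_+=\max\{a,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants, which we have not optimized. We write $\operatorname{prox}_{\eta,\phi}(y)=\arg\min_x\{\phi(x)+\|x-y\|^2/(2\eta)\}$. A convex $1$-smooth function $h$ satisfies

$$\|\nabla h(x)-\nabla h(y)\|^2\le\langle\nabla h(x)-\nabla h(y),x-y\rangle.\tag{4}$$

If also $h\ge0$, the descent lemma gives

$$\|\nabla h(y)\|^2\le2h(y),\qquad h(x)\le2h(y)+\|x-y\|^2.\tag{5}$$

## 2 Problem description and main results

**Assumption 1.** In (1), $n\ge2$, each $f_i$ is convex and $L$-smooth, $\phi$ is proper, closed and convex, and $F$ attains its minimum $F_*$ at a point $x_*$.

> **Algorithm 1** Proximal gradient algorithm with permutations $\pi^0,\dots,\pi^{T-1}$.
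>
> **(S.1) Require:** step size $\gamma>0$, initial point $x_0$, number of epochs $T$.
>
> **(S.2) Iterations:** for $t=0,\dots,T-1$, set $x_t^0=x_t$ and compute
> $$x_t^{k+1}=x_t^k-\gamma\nabla f_{\pi_k^t}(x_t^k)\quad(0\le k<n),\qquad x_{t+1}=\operatorname{prox}_{n\gamma,\phi}(x_t^n).$$

Independent uniform permutations give PG-RR. We consider the outputs used in [1] and [5], respectively:

$$\tilde x_T=\frac1T\sum_{t=1}^Tx_t,\qquad \bar x_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{k=0}^{n-1}x_t^k.$$

Put $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(x_*)-\nabla f(x_*)\|^2$. Given $D>0$ and $\sigma\ge0$, a problem with its initial point is *admissible* if Assumption 1 holds, $\|x_0-x_*\|\le D$ and $\sigma_*\le\sigma$. With $\alpha=\gamma L$, define

$$\mathcal B(m)=\frac{D^2}{\gamma nT}\Big(1+\min\{\alpha^2m^2,\alpha^4m^3\}\Big)+\frac{\sigma^2}L\big(\alpha^2m+\alpha^4m^3\big).$$

### 2.1 Upper bound

**Assumption 2.** For each $t$ and $k\ne l$, the pair $(\pi_k^t,\pi_l^t)$ is uniform over ordered pairs of distinct indices. The dependence between epochs is arbitrary.

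Both RR and SO satisfy this assumption. It is also all that the proof of (2) needs from the permutations.

**Theorem 1.** Let the problem be admissible, let Assumption 2 hold, and let $0<\gamma\le1/L$.

(i) For every regularizer $\phi$,

$$\mathbb E[F(\tilde x_T)-F_*]\lesssim(1+\gamma^2L^2n^2)\Big(\frac{D^2}{\gamma nT}+\gamma^2Ln\sigma^2+\gamma^2Ln^2\|\nabla f(x_*)\|^2\Big).$$

(ii) If $\phi=0$, then $\mathbb E[F(x)-F_*]\lesssim\mathcal B(n)$ for $x\in\{\tilde x_T,\bar x_T\}$.

### 2.2 Lower bound

**Theorem 2.** Let $n\ge2$, $1/(nT)\le\alpha\le1$ and $m=\min\{n,\sqrt{T/\alpha}\}$. There is an admissible problem with $\phi=0$ and $d\le n^2+n+1$ such that, for every permutation $\pi$, Algorithm 1 with $\pi^t\equiv\pi$ satisfies

$$F(\tilde x_T)-F_*\gtrsim\mathcal B(m).$$

The same holds for $\bar x_T$ if $\sigma=0$ or $\alpha m\ge2^{27}$.

**Remark 1.** The problem may depend on $\gamma$ and $T$, but neither it nor $x_0$ depends on $\pi$. If $T\ge\alpha n^2$, then $m=n$ and Theorem 2 matches Theorem 1(ii). In that range, the extra factor in Theorem 1(i) is necessary for the variance term. It is also necessary for the distance term when $\alpha\ge n^{-1/2}$. Hence, for a reused permutation, the first two terms of (2) remain a valid bound up to constants only if $\gamma Ln=O(1)$. We make no claim about bounds that involve $G_f$.

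Let $\mathcal W(\gamma)$ be the supremum of $\mathbb E[F(\tilde x_T)-F_*]$ under SO, taken over admissible problems with $\phi=0$ in all dimensions.

**Corollary 1.** (i) Suppose that $T\ge n^{5/4}$ and

$$\mathcal R\triangleq\max\left\{\frac{LD^2}{n^{1/4}T},\ \Big(\frac{L^3\sigma^2D^8}{nT^4}\Big)^{1/5},\ \Big(\frac{L\sigma^2D^4}{nT^2}\Big)^{1/3}\right\}\le LD^2.$$

Then $\inf_{0<\gamma\le1/L}\mathcal W(\gamma)\asymp\mathcal R$.

(ii) If $\sigma=0$, then for every $T\ge1$,

$$\inf_{0<\gamma\le1/L}\mathcal W(\gamma)\gtrsim\frac{LD^2}{nT^{2/5}+n^{1/4}T}.$$

This lower bound also holds with $\bar x_T$ in place of $\tilde x_T$.

Both parts remain true if the expectation is replaced by the minimum over fixed permutations.

**Remark 2.** When $\sigma=0$, the step $\gamma=1/(Ln^{3/4})$ attains the rate in (i) and improves on (2) by a factor $n^{1/4}$. A regularizer can remove this gain under any order, by the usual alternating-projection example. In $\mathbb R^2$, take $f_i(x)=\frac L2\langle e,x\rangle^2$, where $e$ is a unit vector with first coordinate $(2T)^{-1/2}$. Let $\phi(a,b)=D|b|/(n\gamma)$ and $x_0=(D,0)$. For $\gamma\le1/L$, each epoch resets the second coordinate to zero and multiplies the first by a factor in $[1-\frac1{2T},1]$. Thus $F(\tilde x_T)-F_*\ge LD^2/(16T)$.

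## 3 Theoretical analysis of the upper bound

Dividing $f_i$ and $\phi$ by $L$ and replacing $\gamma$ by $\gamma L$ leaves the iterates unchanged. **In all proofs we therefore take $L=1$**, so that $\alpha=\gamma\le1$. Write $\eta=n\gamma$.

The first lemma is the classical variance formula for permutation sums [13]. For $v=(v(1),\dots,v(n))$, let $\|v\|_\circ^2=\frac1n\sum_i\|v(i)\|^2$, with inner product $\langle\cdot,\cdot\rangle_\circ$.

**Lemma 1.** Let $v_0,\dots,v_{n-1}$ be deterministic, with $\sum_iv_k(i)=0$ for each $k$. Under Assumption 2, for every set $I$ of positions,

$$\mathbb E\Big\|\sum_{k\in I}v_k(\pi_k^t)\Big\|^2\le2\sum_{k\in I}\|v_k\|_\circ^2,\qquad \mathbb E\Big\|\sum_{k=0}^{n-1}v_k(\pi_k^t)\Big\|^2=\frac1{n-1}\sum_{k<l}\|v_k-v_l\|_\circ^2.$$

*Proof.* For $k\ne l$ we have $\mathbb E\langle v_k(\pi_k^t),v_l(\pi_l^t)\rangle=-\langle v_k,v_l\rangle_\circ/(n-1)$. The first expectation therefore equals $\big(n\sum_I\|v_k\|_\circ^2-\|\sum_Iv_k\|_\circ^2\big)/(n-1)$. Both claims follow. ∎

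The next lemma compares the iterates with an auxiliary sequence, a device taken from [2]. We use it for the lower bound as well.

**Lemma 2.** Let $h$ be convex and $1$-smooth, and let $A$ be linear with operator norm at most $1$. For arbitrary $x,y,a$, put

$$x^+=x-\gamma A^{\mathrm T}\nabla h(Ax),\qquad y^+=y-\gamma A^{\mathrm T}\nabla h(a).$$

Let $g=\nabla h(Ax)-\nabla h(a)$ and $M=\langle g,Ax-a\rangle$. Then $M\ge\|g\|^2$ and

$$\|x^+-y^+\|^2\le\|x-y\|^2-\frac\gamma2M+2\gamma\|Ay-a\|^2.$$

*Proof.* The first claim is (4). The left side of the second equals

$$\|x-y\|^2-2\gamma M+2\gamma\langle g,Ay-a\rangle+\gamma^2\|A^{\mathrm T}g\|^2.$$

Use $2\langle g,Ay-a\rangle\le M/2+2\|Ay-a\|^2$ and $\gamma^2\|A^{\mathrm T}g\|^2\le\gamma M$. ∎

*Proof of Theorem 1(i).* Define $y_t^k=x_*-\gamma\sum_{j<k}\nabla f_{\pi_j^t}(x_*)$. By Lemma 1,

$$\mathbb E\|y_t^l-y_t^k\|^2\le V\triangleq2\gamma^2n\sigma^2+\eta^2\|\nabla f(x_*)\|^2.$$

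Apply Lemma 2 to $x_t^k,y_t^k$ with $h=f_{\pi_k^t}$, $A=I$ and $a=x_*$, and call the resulting inner product $M_t^k$.

For the proximal step, let $\zeta_t=(x_t^n-x_{t+1})/\eta+\nabla f(x_*)$. Since $(x_t^n-x_{t+1})/\eta\in\partial\phi(x_{t+1})$ and $-\nabla f(x_*)\in\partial\phi(x_*)$,

$$Q_t\triangleq\langle\zeta_t,x_{t+1}-x_*\rangle\ge\phi(x_{t+1})-\phi(x_*)+\langle\nabla f(x_*),x_{t+1}-x_*\rangle\ge0.$$

Moreover, $x_t^n-y_t^n=x_{t+1}-x_*+\eta\zeta_t$. Expand the square of this identity and sum Lemma 2 over all steps. This gives

$$\frac1T\sum_{t<T}\mathbb E\Big[\frac1{2n}\sum_kM_t^k+2Q_t+\eta\|\zeta_t\|^2\Big]\le\mathcal E\triangleq\frac{D^2}{\eta T}+2V.\tag{6}$$

Let $B_i(x)=f_i(x)-f_i(x_*)-\langle\nabla f_i(x_*),x-x_*\rangle$. Convexity gives $0\le B_{\pi_k^t}(x_t^k)\le M_t^k$. By (5), for every $x$,

$$\frac1n\sum_iB_i(x)\le\frac1n\sum_k\big(2M_t^k+\|x-x_t^k\|^2\big).\tag{7}$$

Also, $F(x_{t+1})-F_*\le Q_t+\frac1n\sum_iB_i(x_{t+1})$. To bound the distances in (7), write

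$$x_{t+1}-x_t^k=\big[(x_t^n-y_t^n)-(x_t^k-y_t^k)\big]-\eta\zeta_t+(y_t^0-y_t^k).$$

The bracket has squared norm at most $\gamma^2n\sum_jM_t^j$. By (6), the average of $\mathbb E\|x_{t+1}-x_t^k\|^2$ over $t,k$ is at most $3(2\eta^2\mathcal E+\eta\mathcal E+V)$. Now (6), (7) and convexity give $\mathbb E[F(\tilde x_T)-F_*]\lesssim(1+\eta^2)\mathcal E$. ∎

When $\phi=0$, the same bound holds for $\bar x_T$. Indeed, apply (7) to $x=x_t^l$ and write $x_t^l-x_t^k=[(x_t^l-y_t^l)-(x_t^k-y_t^k)]+(y_t^l-y_t^k)$.

For part (ii), let $\phi=0$. We replace the fixed reference point $x_*$ by the deterministic path

$$w_0=x_0,\qquad w_{s+1}=w_s-\gamma\nabla f(w_s).$$

**Lemma 3.** The values $f(w_s)$ are nonincreasing, and $\sum_{s\ge0}(f(w_s)-F_*)\le D^2/\gamma$. For $s\ge tn$ and $0\le j\le n$, we have $\|w_{s+j}-w_s\|\le4D/(t+1)$.

*Proof.* Smoothness and convexity give

$$f(w_{s+1})\le f(w_s)-\tfrac\gamma2\|\nabla f(w_s)\|^2,\qquad 2\gamma(f(w_{s+1})-F_*)\le\|w_s-x_*\|^2-\|w_{s+1}-x_*\|^2.$$

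Together with $f(w_0)-F_*\le D^2/2$, these imply the first two claims and $\|w_s-x_*\|\le D$.

Summing the first inequality twice gives $\frac\gamma2\sum_s(s+1)\|\nabla f(w_s)\|^2\le D^2/\gamma$. The gradient step is nonexpansive, so $\|\nabla f(w_s)\|$ is nonincreasing. Therefore $\|w_{s+1}-w_s\|\le2D/(s+1)$. It follows that $\|w_{s+j}-w_s\|$ is at most $2D/t$ for $t\ge1$, and it is always at most $2D$. ∎

Define

$$v_s(i)=\nabla f_i(w_s)-\nabla f(w_s),\qquad \xi_t^k=\gamma\sum_{j<k}v_{tn+j}(\pi_j^t),\qquad K=\gamma D^2+\gamma^2nT\sigma^2.$$

**Lemma 4.** There are numbers $b_t$ with $\sum_{t<T}b_t\le8K$ such that $\mathbb E\|\xi_t^l-\xi_t^k\|^2\le b_t$ for all $k,l$. Moreover,

$$\sum_{t<T}\big(\mathbb E\|\xi_t^n\|^2\big)^{1/2}\le14\sqrt\gamma\,D.$$

*Proof.* Applying (5) to each $B_i$ gives $\|v_s\|_\circ^2\le2\sigma^2+4(f(w_s)-F_*)$. By Lemmas 1 and 3, we may take $b_t=2\gamma^2\sum_{k<n}\|v_{tn+k}\|_\circ^2$.

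For the second claim, apply (4) first to each $f_i$ and then to $f$:

$$\gamma\|v_{s+j}-v_s\|_\circ^2\le\gamma\langle\nabla f(w_{s+j})-\nabla f(w_s),w_{s+j}-w_s\rangle\le\|w_{s+j}-w_s\|^2-\|w_{s+j+1}-w_{s+1}\|^2.$$

This telescopes in $s$ for each lag $j$. The identity in Lemma 1 and Lemma 3 now give

$$\sum_{\tau\le t<T}\mathbb E\|\xi_t^n\|^2\le\frac\gamma{n-1}\sum_{j=1}^{n-1}\|w_{\tau n+j}-w_{\tau n}\|^2\le\frac{16\gamma D^2}{(\tau+1)^2}.$$

Cauchy–Schwarz on each block $2^p\le t+1<2^{p+1}$ bounds the required sum by $4\sqrt\gamma D\sum_{p\ge0}2^{-p/2}\le14\sqrt\gamma D$. ∎

*Proof of Theorem 1(ii).* If $\eta\le1$ or $\gamma^2n\ge1$, the bound $(1+\eta^2)\mathcal E$ suffices. Otherwise $\eta>1$, and it is enough to prove a bound of order

$$\mathcal E+\frac{\eta^2K}T=\mathcal E+\frac{D^2}{\gamma nT}\gamma^4n^3+\gamma^4n^3\sigma^2.\tag{8}$$

Apply Lemma 2 with $h=f_{\pi_k^t}$, $A=I$, $x=x_t^k$, $y=w_{tn+k}-\xi_t^k$ and $a=w_{tn+k}$. Call the resulting inner product $\hat M_t^k$, and set

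$$H_\tau^2=\mathbb E\|x_\tau-w_{\tau n}\|^2+\frac\gamma2\sum_{t<\tau}\sum_k\mathbb E\hat M_t^k.$$

Summing over one epoch and using Minkowski's inequality gives

$$H_{\tau+1}\le(H_\tau^2+2\eta b_\tau)^{1/2}+(\mathbb E\|\xi_\tau^n\|^2)^{1/2}.$$

Since $H_0=0$, induction yields $H_\tau\le(2\eta\sum_{t<\tau}b_t)^{1/2}+\sum_{t<\tau}(\mathbb E\|\xi_t^n\|^2)^{1/2}$. By Lemma 4, $H_\tau^2\lesssim\eta K$ for all $\tau\le T$.

Put $z_t^k=x_t^k-w_{tn+k}$. Then

$$\mathbb E\|z_t^l-z_t^k\|^2\le\Omega_t\triangleq2\gamma^2n\sum_j\mathbb E\hat M_t^j+2b_t,\qquad \sum_{t<T}\Omega_t\lesssim\eta^2K.$$

There are at most $2\eta$ epochs with $t<\eta$. For these, (5) gives

$$\mathbb E[f(x_t^l)-F_*]\le2(f(w_{tn+l})-F_*)+2H_t^2+2\Omega_t.$$

For $t\ge\eta$, inequality (7) and Lemma 3 give

$$\mathbb E[f(x_t^l)-F_*]\le\frac2n\sum_k\mathbb EM_t^k+2\Omega_t+\frac{32D^2}{(t+1)^2}.$$

Take $l=n$ for $\tilde x_T$, or average over $0\le l<n$ for $\bar x_T$, and sum over $t<T$. By Lemma 3, the terms involving $f(w_{tn+l})$ total at most $2D^2/\eta$. The terms $H_t^2$ and $\Omega_t$ total $O(\eta^2K)$. The terms $M_t^k$ total at most $4T\mathcal E$ by (6), and the last terms total at most $32D^2/\eta$. Dividing by $T$ and using convexity proves (8). ∎

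## 4 Theoretical analysis of the lower bound

The idea of the construction is as follows. Each component owns a column of a matrix, which records a shared variable at the moment that component is visited. Under a fixed order, the records approach a matrix that is circulant in that order. Whatever the order, a semidefinite cone acts on such matrices as an orthant in Fourier coordinates. One step rotates each pair of these coordinates, which would normally make the gradient noise cancel. A wall of the orthant blocks the rotation, so the noise accumulates.

Fix $N\ge4$, and index coordinates by $0,\dots,N-1$ modulo $N$. Let $e_k$ be the standard basis vectors, and put

$$P=I-\tfrac1N\mathbf 1\mathbf 1^{\mathrm T},\qquad p_k=Pe_k,\qquad Se_k=e_{k+1}.$$

The map

$$\mathcal H(X)=\tfrac12(X+X^{\mathrm T})+\tfrac{\mathrm i}2(X-X^{\mathrm T})$$

is a linear isometry from the real $N\times N$ matrices onto the Hermitian ones. Define the closed convex cone $\mathcal K=\{X:\mathcal H(X)\succeq0\}$, and let $\Pi(X)=X-\operatorname{proj}_{\mathcal K}X$. The map $\Pi$ is positively homogeneous and is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.

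**Lemma 5.** Let $1/N\le\gamma\le1$, $s>0$ and $\Lambda=\gamma^2N^2s$. There is a matrix $U$ such that $U$ and $\Pi(U)$ have zero row and column sums,

$$U(S-I)=\gamma sP-\tfrac\gamma8\Pi(U),\tag{9}$$

and

$$2^{-9}\Lambda\le\|U\|\le2\Lambda,\qquad \|\Pi(U)\|\le\frac{2\Lambda}{\gamma N},\qquad U_{kk}\le\frac\Lambda N\quad\text{for all }k.$$

*Proof.* Let $\omega_j=2\pi j/N$, and define the discrete Hartley modes

$$(E_j)_{kl}=\tfrac1N\big[\cos(\omega_j(k-l))+\sin(\omega_j(k-l))\big].$$

The matrices $\mathcal H(E_j)$ are the orthogonal projectors onto the Fourier vectors. Hence the $E_j$ are orthonormal, $P=\sum_{j\ne0}E_j$, and

$$\Pi\Big(\sum_jc_jE_j\Big)=-\sum_j(-c_j)_+E_j.$$

For $j\ne0$, the rows and columns of $E_j$ sum to zero.

The addition formulas give $E_jS=\cos(\omega_j)E_j-\sin(\omega_j)E_{-j}$. For $j\ne0$, put $\tau_j=\cot(\omega_j/2)$. Then $\frac12(\tau_jE_{-j}-E_j)(S-I)=E_j$. Consequently,

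$$U=\gamma s\sum_{j\ne0}c_jE_j,\qquad c_j=-\tfrac12(q_j+\tau_jq_{-j}),$$

satisfies $U(S-I)=\gamma s\sum_{j\ne0}q_jE_j$ for any numbers $q_j$.

With $\kappa=\gamma/8$, equation (9) becomes $q_j=1+\kappa(-c_j)_+$. For $1\le j\le N/2$, this reads

$$q_j=1+\tfrac\kappa2(q_j+\tau_jq_{-j})_+,\qquad q_{-j}=1+\tfrac\kappa2(q_{-j}-\tau_jq_j)_+,$$

where $0\le\tau_j\le N/(\pi j)$. Given $q_{-j}\in[1,2]$, the first equation is solved by

$$q_j=1+\frac{\kappa(1+\tau_jq_{-j})}{2-\kappa}.$$

After this substitution, the right side of the second equation maps $[1,2]$ continuously into $[1,1+\kappa]$, so it has a fixed point. If $j=N/2$, then $\tau_j=0$ and both equations give the same value $2/(2-\kappa)$.

For $1\le j\le N/2$, the solution satisfies

$$0\le q_{\pm j}-1\le\kappa N/j,\qquad q_j\ge\kappa\tau_j/2.$$

Thus $q_{\pm j}\le2\gamma N$. Since $1+\tau_j\le N/j$, we obtain $|c_{\pm j}|\le\gamma N^2/j$. We also have $(-c_{\pm j})_+\le N/j$. The two upper bounds on norms follow from $2\sum_{j\ge1}j^{-2}<4$.

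For the lower bound, $\tau_1\ge N/4$ gives

$$c_1^2+c_{-1}^2=\tfrac14(1+\tau_1^2)(q_1^2+q_{-1}^2)\ge(\kappa\tau_1^2/4)^2\ge(2^{-9}\gamma N^2)^2.$$

Finally, $c_j+c_{-j}\le\frac12\tau_j(q_j-q_{-j})\le\kappa N^2/(2\pi j^2)$, and $c_{N/2}<0$ when $N$ is even. Hence $U_{kk}=\frac{\gamma s}N\sum_{j\ne0}c_j\le\Lambda/N$. ∎

We now define the hard problem for $N\le n$, numbering the components from $0$. The variable is $x=(u,Y,r)\in\mathbb R^N\times\mathbb R^{N\times N}\times\mathbb R$. Put $\epsilon=2^{-8}$. For $0\le i<N$, let $f_i(x)=h(A_ix)$, where

$$A_ix=\frac12\Big(u-\epsilon Ye_i,\ \frac\epsilon{\sqrt N}Y,\ \nu r-\langle p_i,u\rangle\Big),\qquad h(v,X,\lambda)=\frac12\|v\|^2+\frac12\operatorname{dist}(X,\mathcal K)^2+\psi(\lambda).$$

The other $n-N$ components are zero. We use two choices of the remaining data.

**(a)** Let $s^2=n\sigma^2/N$, $\psi(\lambda)=2s\lambda$, $\nu=0$ and $x_0=0$. This choice is used only if $\sigma>0$.

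**(b)** Let $x_0=(0,0,D)$ and

$$s^2=\frac{D^2}{4\gamma NT(4+\gamma^2N)},\qquad \nu=\frac{2(4+\gamma^2N)s}D,\qquad \psi(\lambda)=\int_0^\lambda\min\{z_+,2s\}\,dz.$$

**Lemma 6.** Suppose that $4\le N\le n$, $1/N\le\gamma\le1$ and $T\ge2^{50}\gamma N^2$. Both problems are admissible. For every fixed permutation and $x\in\{\tilde x_T,\bar x_T\}$,

$$F(x)-F_*\ge2^{-25}\gamma^4N^4s^2/n.$$

*Proof.* **Admissibility.** In (b), $\nu^2=(4+\gamma^2N)/(\gamma NT)\le1$. In both cases, therefore, $\|A_ix\|^2\le\frac14(3+2\epsilon^2)\|x\|^2\le\|x\|^2$. Since $h$ is convex and $1$-smooth, so is each $f_i$.

The terms containing $\psi$ sum to zero in (a) and are nonnegative in (b). Hence

$$F(x)\ge\frac1{8n}\|u\mathbf 1^{\mathrm T}-\epsilon Y\|^2,\tag{10}$$

and $x_*=0$ is a minimizer with $F_*=0$. In (a), $\sigma_*^2\le Ns^2/n=\sigma^2$. In (b), $\sigma_*=0$.

**Symmetry.** For a permutation matrix $Q$, the isometry $(u,Y,r)\mapsto(Qu,QYQ^{\mathrm T},r)$ fixes $x_0$. It also permutes the nonzero components, because $Q\mathcal KQ^{\mathrm T}=\mathcal K$. We may therefore assume that these components are visited in the order $0,\dots,N-1$.

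In the rest of this proof, $x_t^k$ denotes the iterate after $k$ nonzero components in epoch $t$. Zero components do not move the iterate. Both outputs thus have the form

$$x=\sum_{l=0}^N\theta_l\,\frac1T\sum_{t<T}x_t^l,\qquad \theta_l\ge0,\quad\sum_l\theta_l=1.\tag{11}$$

**A reference trajectory.** Take $U$ from Lemma 5, and set $W=\frac12\Pi(U)$ and $Z=U-W$. Since $Z=\operatorname{proj}_{\mathcal K}U+W$ is an orthogonal decomposition with $W$ normal to the cone,

$$\Pi(Z)=W,\qquad 2^{-10}\Lambda\le\|Z\|\le2\Lambda.$$

Lemma 5 also gives $ZP=Z$ and $\|W\|\le\Lambda/(\gamma N)$. Let $r_0$ be the last coordinate of $x_0$. For $0\le k\le N$, define $y_t^k=(Ue_k,Y^k,r_t^k)$, where

$$\epsilon Y^k=Z+\frac{\gamma\epsilon^2}4W\Big(\sum_{j<k}e_je_j^{\mathrm T}-\frac kNI\Big),\qquad r_t^k=r_0-\gamma\nu s(tN+k).\tag{12}$$

Then $y_t^N=y_{t+1}^0$. For $k<N$, put

$$a_t^k=\tfrac12\big(We_k,\ Z/\sqrt N,\ \nu r_t^k-U_{kk}\big).$$

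In (b), $\gamma\nu sNT=D/2$, so $\nu r_t^k\ge(4+\gamma^2N)s\ge4s+U_{kk}$. In both cases, therefore, $\psi'$ equals $2s$ at the last entry of $a_t^k$. It follows that

$$A_k^{\mathrm T}\nabla h(a_t^k)=\Big(\tfrac14We_k-sp_k,\ \ \tfrac\epsilon4W\big(\tfrac1NI-e_ke_k^{\mathrm T}\big),\ \ \nu s\Big).$$

By (9) and (12), $y_t^{k+1}=y_t^k-\gamma A_k^{\mathrm T}\nabla h(a_t^k)$.

**Comparison with the iterates.** We have

$$A_ky_t^k-a_t^k=\tfrac12\big(-(\epsilon Y^k-Z)e_k,\ (\epsilon Y^k-Z)/\sqrt N,\ 0\big).$$

The matrix in parentheses in (12) is diagonal with entries in $[-1,1]$. Hence

$$\sum_{k<N}\|A_ky_t^k-a_t^k\|^2\le\frac{\gamma^2\epsilon^4\|W\|^2}{32}\le\frac{\epsilon^4\Lambda^2}{32N^2}.$$

Also, $\|x_0-y_0^0\|^2=\|Ue_0\|^2+\|Z\|^2/\epsilon^2\le8\Lambda^2/\epsilon^2$. Let $g_t^k=\nabla h(A_kx_t^k)-\nabla h(a_t^k)$. Summing Lemma 2 gives

$$\delta^2\triangleq\frac1T\sum_{t<T}\sum_{k<N}\|g_t^k\|^2\le\frac{16\Lambda^2}{\epsilon^2\gamma T}+\frac{\epsilon^4\Lambda^2}{8N^2}.$$

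By the assumption on $T$,

$$\gamma N\delta\le\Big(\frac4\epsilon\sqrt{\gamma N^2/T}+\epsilon^2\Big)\Lambda\le2^{-14}\Lambda.\tag{13}$$

**The error of the output.** Define

$$\Delta^k=\frac1T\sum_{t<T}(x_t^k-y_t^k),\qquad \bar g^k=\frac1T\sum_{t<T}g_t^k,\qquad \Delta=\sum_l\theta_l\Delta^l.$$

Then $\sum_k\|\bar g^k\|^2\le\delta^2$ and $\Delta^{k+1}-\Delta^k=-\gamma A_k^{\mathrm T}\bar g^k$. Hence $\|\Delta-\Delta^k\|\le\gamma\sqrt N\delta$ for every $k$.

Use subscripts $u,Y$ for the blocks of these vectors. Since $h$ is quadratic in its first argument, the first block of $\bar g^k$ is $\frac12(\Delta_u^k-\epsilon\Delta_Y^ke_k)$. Consequently,

$$\|\Delta_u-\epsilon\Delta_Ye_k\|\le2\|\bar g^k\|+2\gamma\sqrt N\delta.$$

Taking the Euclidean norm over $k$, and using $\gamma N\ge1$ and (13), we obtain

$$\|\Delta_u\mathbf 1^{\mathrm T}-\epsilon\Delta_Y\|\le2\delta+2\gamma N\delta\le2^{-12}\Lambda.\tag{14}$$

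For the output (11), the point $x-\Delta=(\hat u,\hat Y,\hat r)$ is a convex combination of reference points. Multiplying on the right by $P$ and using (12) gives

$$\|\hat u\mathbf 1^{\mathrm T}-\epsilon\hat Y\|\ge\|\epsilon\hat YP\|\ge\|Z\|-\tfrac14\gamma\epsilon^2\|W\|\ge(2^{-10}-2^{-18})\Lambda.$$

Together with (14), this shows that the output satisfies $\|u\mathbf 1^{\mathrm T}-\epsilon Y\|\ge2^{-11}\Lambda$. The lemma follows from (10). ∎

The remaining terms of $\mathcal B(m)$ come from elementary quadratics, similar to those in [8, 9].

**Lemma 7.** Let $0<\gamma\le1$. For each of the following statements, there is an admissible problem with $\phi=0$ and $d\le n$ on which it holds for every fixed permutation.

(i) Both outputs have error at least $\frac1{16}D^2\min\{1,1/(\gamma nT)\}$.

(ii) If $\gamma nT\ge1$, then $F(\tilde x_T)-F_*\gtrsim\gamma^2\sigma^2\min\{n,1/\gamma\}$.

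*Proof.* (i) Take $f_i(x)=\mu x^2/2$ with $\mu=\frac12\min\{1,1/(\gamma nT)\}$, and let $x_0=D$. Every iterate is at least $(1-\gamma\mu)^{nT}D\ge D/2$.

(ii) Let $N=\min\{n,\lfloor2/\gamma\rfloor\}\ge2$ and $s^2=n\sigma^2/N$, and define $P,p_i$ as before. On $\mathbb R^N$, take $f_i(u)=\frac18\|u\|^2-s\langle p_i,u\rangle$ for $i<N$, and let the other components be zero. Start at $x_0=x_*=0$. Then $\sigma_*\le\sigma$, and by symmetry we may assume the natural order.

With $b=\gamma/4$, $\rho=1-b$ and $v_k=\rho^{N-1-k}$,

$$x_t=\frac{1-\rho^{Nt}}{1-\rho^N}\,\gamma sPv.$$

Since $bN\le1/2$, we have $\rho^N\ge1/2$ and $v_{k+1}-v_k\ge b/2$. Therefore

$$\|Pv\|^2=\frac1N\sum_{k<l}(v_l-v_k)^2\ge\frac{b^2N^3}{64}.$$

Moreover, $1-\rho^N\le bN$ and $bNT\ge1/4$. By concavity in $t$, the average of $1-\rho^{Nt}$ over $1\le t\le T$ is at least $\frac12(1-e^{-1/4})$. Hence $F(\tilde x_T)=\frac N{8n}\|\tilde x_T\|^2\gtrsim\gamma^2N\sigma^2$. ∎

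*Proof of Theorem 2.* It suffices to attain each term of $\mathcal B(m)$ up to a constant, and then to choose the problem belonging to the largest term. Lemma 7(i) gives the term $D^2/(\gamma nT)$.

Suppose first that $\gamma m<2^{27}$. Then $\mathcal B(m)\lesssim D^2/(\gamma nT)+\gamma^2m\sigma^2$ and $m\lesssim\min\{n,1/\gamma\}$. Lemma 7(ii) finishes this case, and it is not needed if $\sigma=0$.

Otherwise, take $N=\lfloor2^{-25}m\rfloor$. Then $4\le N\le n$, $N\asymp m$, $\gamma N\ge1$ and $T\ge2^{50}\gamma N^2$. For both outputs, Lemma 6 gives errors at least of order

$$\gamma^4m^3\sigma^2\quad\text{in (a)},\qquad \frac{D^2}{\gamma nT}\cdot\frac{\gamma^4m^3}{4+\gamma^2m}\asymp\frac{D^2}{\gamma nT}\min\{\gamma^2m^2,\gamma^4m^3\}\quad\text{in (b)}.$$

Since $\gamma^2m\le\gamma^4m^3$ in this case, all terms are covered. ∎

*Proof of Corollary 1.* For $m=\min\{n,\sqrt{T/\gamma}\}$, let

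$$J(\gamma)=\mathcal B(m)-\frac{D^2}{\gamma nT}=\frac{D^2}{nT}\min\{\gamma m^2,\gamma^3m^3\}+\sigma^2(\gamma^2m+\gamma^4m^3).$$

Since $\gamma m^2=\min\{\gamma n^2,T\}$ is nondecreasing in $\gamma$, so is $J$.

Suppose that $\gamma_0\in[1/(nT),1]$ satisfies $J(\gamma_0)\ge D^2/(\gamma_0nT)$. Then every step $\gamma\le1$ has worst-case error $\gtrsim D^2/(\gamma_0nT)$. This follows from Lemma 7(i) for $\gamma\le\gamma_0$, and from Theorem 2 for $\gamma\ge\gamma_0$.

For (i), take

$$\gamma_0=\min\Big\{n^{-3/4},\ \Big(\frac{D^2}{\sigma^2n^4T}\Big)^{1/5},\ \Big(\frac{D^2}{\sigma^2n^2T}\Big)^{1/3}\Big\},$$

omitting the last two entries if $\sigma=0$. Then $D^2/(\gamma_0nT)=\mathcal R\le D^2$. At $\gamma_0$ we have $m=n$, because $\gamma_0n^2\le n^{5/4}\le T$. Each of the three terms of

$$J(\gamma_0)=\gamma_0^3n^2D^2/T+\gamma_0^2n\sigma^2+\gamma_0^4n^3\sigma^2$$

is at most $\mathcal R$, and one of them equals $\mathcal R$. This proves the lower bound. Theorem 1(ii) at $\gamma_0$ gives the upper bound.

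For (ii), use $\gamma_0=n^{-3/4}$ if $T\ge n^{5/4}$. Otherwise use $\gamma_0=T^{-3/5}$, for which $m=T^{4/5}$ and $J(\gamma_0)=D^2/(nT^{2/5})=D^2/(\gamma_0nT)$. When $\sigma=0$, these arguments apply to both outputs.

Finally, the lower bounds hold for every fixed permutation, and the minimum over permutations is at most the expectation. ∎

## 5 Conclusion

The analysis of PG-RR in [1] cannot distinguish fresh permutations from a reused one. For zero regularizer, constant steps up to $1/L$ and sufficiently many epochs, we have determined the best bound that any such analysis can give for the averaged iterate. Larger steps improve the rate $LD^2/T$ by a factor of exact order $n^{1/4}$, and they multiply the variance term by $1+\gamma^2L^2n^2$. No fixed permutation does better in the worst case, so the stronger guarantees for RR depend on changing the order.

We have not determined the tuned rate for $T<n^{5/4}$, or the sharp large-step dependence on $\|\nabla f(x_*)\|$ when a regularizer is present. Varying step sizes and problems of small dimension also remain open.

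## References

1. Jiang X, Fang Y Y, Zeng X L, Sun J, Chen J. Inexact proximal gradient algorithm with random reshuffling for nonsmooth optimization. Sci China Inf Sci, 2025, 68: 112201
2. Mishchenko K, Khaled A, Richtárik P. Random reshuffling: simple analysis with vast improvements. In: Proceedings of NeurIPS, 2020
3. Mishchenko K, Khaled A, Richtárik P. Proximal and federated random reshuffling. In: Proceedings of ICML, 2022
4. Liu Z, Zhou Z. On the last-iterate convergence of shuffling gradient methods. In: Proceedings of ICML, 2024
5. Liu Z. Random reshuffling dominates stochastic gradient descent. 2026. arXiv:2606.32005
6. Chen Z, Zhang Z. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. 2026. arXiv:2610.19444
7. Emmanouilidis K. Random reshuffling: general analysis and improved rates. arXiv:2612.42798
8. Safran I, Shamir O. How good is SGD with random shuffling? In: Proceedings of COLT, 2020
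9. Safran I, Shamir O. Random shuffling beats SGD only after many epochs on ill-conditioned problems. In: Proceedings of NeurIPS, 2021
10. Kim Y, Cha J, Yun C. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. In: Proceedings of ICML, 2025
11. Sun R, Ye Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math Program, 2021, 185: 487–520
12. Lee C P, Wright S J. Random permutations fix a worst case for cyclic coordinate descent. IMA J Numer Anal, 2019, 39: 1246–1275
13. Hoeffding W. A combinatorial central limit theorem. Ann Math Statist, 1951, 22: 558–566
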